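# THE EXACT LEARNABILITY THRESHOLD FOR OPEN-ENDED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In open-ended supervised learning, data arrives in episodes of $n$ examples. Each episode comes from an unidentified domain, and the domains are labeled by $R$ possibly conflicting functions. The learner must output $K$ models so that a typical domain is served well by one of them. We determine exactly when this is possible for all hypothesis spaces of finite dimension. The condition is $K\ge\kappa(R,n)$, where $\kappa(R,n)$ is the number of intersecting families on $R$ points needed to contain every $n$-wise intersecting family. With $K=R$ models, exactly $R$ examples per episode are required. Two examples suffice for every $R$, but only with doubly exponentially many models. We determine the critical episode size $s$ up to universal constants over the whole range between these extremes. We then prove that the minimax error after $m$ episodes in dimension $d$ is $d/m+(d/m)^{1/s}/n$, up to one logarithm and constants depending on $R$ and $K$. It is attained by fitting $R$ models and combining them with $K$ fixed voting rules. If there are only $N$ domains, the threshold for $N$ models drops to $\Theta(\log N)$, even for arbitrary input distributions.

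## 1 INTRODUCTION

Data gathered without task annotations rarely obeys a single labeling rule. Users disagree about the same item, and annotators describe different attributes of the same image. Zhang et al. (2021) model this situation by *Open-ended Supervised Learning* (OSL). The learner sees short episodes, each drawn from one hidden domain. It maintains $K$ models and allocates every episode to the model that fits it best.

Their analysis leaves two basic questions open. First, they give a necessary condition for learnability, but no sufficient one. Second, their generalization bound vanishes only when the episode size $n$ tends to infinity, although their regression experiment succeeds at $n=2$ and fails at $n=1$. How many models, and how many examples per episode, does learning actually require?

Zhang et al. measure conflict by the *mapping rank*, the number of functions needed to fit the individual examples. For binary labels this number never exceeds two, so it cannot determine the answer. We use its domain-level counterpart, which is at least as large.

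**Definition 1** (Target rank). *The target rank of a set of domains is the least number of functions in the hypothesis space such that every domain is labeled without error by one of them.*

The difficulty is that $R$ models may fit every short episode of a domain while none of them fits the domain itself. When this happens, the sets of models that agree with the domain's examples form an $n$-wise intersecting family. A suitable vote among the models then labels the domain correctly. We show that counting the votes needed for this repair gives the exact limit for every learning algorithm. We make three contributions.

**A necessary and sufficient condition.** We characterize the learnable triples $(R,K,n)$ and determine the trade-off between models and episode size (Section 3.1).

**Minimax rates.** We show that the reciprocal of the critical episode size is the exponent of the optimal error rate, for every learnable triple (Section 3.2).

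**The role of the number of domains.** We show that having one domain per target, rather than arbitrarily many, reduces the episode size needed by $R$ models from $R$ to $\Theta(\log R)$ (Section 3.3).

## 2 OPEN-ENDED LEARNING BY VOTING

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. The notation $\asymp$ means equality up to universal constant factors. Let $\mathcal H$ be a space of functions from $\mathcal X$ to an arbitrary label space $\mathcal Y$. Its *dimension* $d$ is the VC dimension of the sets $\{(x,y):h(x)\neq y\}$, $h\in\mathcal H$. For binary labels this is the usual VC dimension. We assume $d\ge1$ and the customary measurability conditions.

### 2.1 PROBLEM STATEMENT

A *domain* $P$ is the distribution of $(x,c(x))$, where $c\in\mathcal H$ and $x$ has an arbitrary distribution. An *environment* $Q$ is a distribution on a finite set of domains. An *episode* is generated by drawing $P\sim Q$ and then $n$ independent examples from $P$. The learner sees $m$ independent episodes and outputs a set $H$ of at most $K$ functions from $\mathcal X$ to $\mathcal Y$. It may be randomized. It is *proper* if $H\subseteq\mathcal H$ always holds. A function *fits* a set of examples if it labels all of them correctly.

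### 2.2 GLOBAL ERROR

We use the global error of Zhang et al. with the zero-one loss:

$$er_Q(H)=\mathbb E_{P\sim Q}\min_{h\in H}\operatorname{err}_P(h),\qquad \operatorname{err}_P(h)=P\big(h(x)\ne y\big).$$

Our upper bounds therefore also hold for any loss in $[0,1]$ that vanishes on correct predictions.

A class of environments is *learnable* if its minimax expected error tends to zero as $m\to\infty$, with $K$ and $n$ fixed. By Markov's inequality, this is equivalent to the usual $(\epsilon,\delta)$ formulation. We write $\mathcal E_m$ for the minimax expected error over environments of target rank at most $R$.

### 2.3 DERIVATION OF THE VOTING RULES

Given models $C=(c_1,\dots,c_R)$, the *pattern* of an example is

$$S_C(x,y)=\{i\in[R]:c_i(x)=y\}.$$

Some model fits an episode exactly when the patterns of its examples have a common element.

A family of subsets of $[R]$ is *$n$-wise intersecting* if any $n$ of its members, with repetition allowed, have a common element. A *voting rule* is a $2$-wise intersecting family $\mathcal G$. It defines a function $\mathcal G[C]$, which predicts the label $y$ with $S_C(x,y)\in\mathcal G$, or $c_1(x)$ if there is no such label. At most one label qualifies, because different labels have disjoint patterns. The majority vote $\mathrm{Maj}(J)=\{S:|S\cap J|>|J|/2\}$ is an example.

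**Definition 2** (Voting number). *Let $\kappa(R,n)$ be the least number of voting rules such that every $n$-wise intersecting family on $[R]$ is a subfamily of one of them. For $K\ge R$, the critical episode size is*

$$s(R,K)=\min\{n:\kappa(R,n)\le K\}.$$

The voting number is nonincreasing in $n$, and $\kappa(R,1)=\infty$ for $R\ge2$. The $R$ families $\mathcal D_i=\{S:i\in S\}$ require different rules. Every $R$-wise intersecting family lies in some $\mathcal D_i$, since otherwise we could choose, for each $i$, a member avoiding $i$. Hence $\kappa(R,n)=R$ for $n\ge R$, and $2\le s(R,K)\le R$.

### 2.4 OVERALL ALGORITHM

Let $n\ge s=s(R,K)$. Before seeing any data, fix rules $\mathcal G_1,\dots,\mathcal G_K$ such that every $s$-wise intersecting family lies in one of them. The algorithm *Fit-and-Vote* has two phases:

1. Find $C\in\mathcal H^R$ such that every training episode is fit by some $c_i$.
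2. Output $H=\{\mathcal G_1[C],\dots,\mathcal G_K[C]\}$.

The first phase minimizes the empirical OSL objective with $R$ models. The true targets are a feasible solution.

## 3 THEORETICAL ANALYSIS

The proofs of all results appear in Appendix A.

### 3.1 LEARNABILITY

**Theorem 1** (Learnability). *Let $R\ge2$ and $K,n\ge1$.*

(a) *If $K\ge\kappa(R,n)$, then environments of target rank at most $R$ are learnable for every $\mathcal H$ of finite dimension.*

(b) *If $K<\kappa(R,n)$, there are $d_0$ and $\gamma>0$, depending only on $R,K,n$, such that every binary $\mathcal H$ with $d\ge d_0$ has $\mathcal E_m\ge\gamma$ for all $m$.*

Thus all binary spaces of sufficiently large finite dimension have the same threshold. The next theorem evaluates it.

**Theorem 2** (Critical episode size). *For all $K\ge R\ge2$,*

$$s(R,K)\asymp\frac{R}{\log(2K/R)}+\log\Big(2+\frac{R}{\log\log 2K}\Big).\tag{1}$$

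*Moreover, $s(R,R)=R$, and $\kappa(R,2)$ equals the number $\lambda(R)$ of maximal intersecting families on $[R]$.*

Spare models are therefore an expensive substitute for longer episodes. With $K=R^2$, episodes still need $\Theta(R/\log R)$ examples. Episodes of logarithmic size need $2^{\Omega(R/\log R)}$ models. For episodes of size two, $\log\lambda(R)\sim2^R/\sqrt{2\pi R}$ (Brouwer et al., 2013).

Leaving the hypothesis space is essential to any such trade-off.

**Proposition 1** (Proper learners). *For every $R\ge2$, there is a binary space of dimension two on which no proper learner can learn the environments of target rank at most $R$ with $n<R$, whatever the value of $K$. For $n,K\ge R$, proper learning is possible for every space of finite dimension.*

### 3.2 GENERALIZATION ERROR

**Theorem 3** (Minimax error). *Let $K\ge R\ge2$, $n\ge s=s(R,K)$ and $m\ge d$. In every environment of target rank at most $R$, with probability at least $1-\delta$, Fit-and-Vote satisfies*

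$$er_Q(H)\le2^s\eta+2^{R+2}s\,\frac{\eta^{1/s}}n,\qquad\eta=\frac2m\Big(Rd\log\frac{2emn}d+\log\frac2\delta\Big).\tag{2}$$

*There are constants $a_1,a_2,d_0>0$, depending only on $R$ and $K$, such that*

$$a_1\Big[\frac dm+\frac1n\Big(\frac dm\Big)^{1/s}\Big]\le\mathcal E_m\le a_2\Big[\frac dm+\frac1n\Big(\frac dm\Big)^{1/s}\Big]\log\frac{2m}d.\tag{3}$$

*The upper bound holds for every $\mathcal H$. The lower bound holds for every binary $\mathcal H$ with $d\ge d_0$.*

Small error $\epsilon$ thus requires $\tilde\Theta\big(d/\epsilon+d/(n\epsilon)^s\big)$ episodes, with constants depending on $R$ and $K$. Increasing a fixed $n$ beyond the threshold improves the coefficient of $m^{-1/s}$. Only additional models improve the exponent.

**Comparison with existing bounds.** The bound of Zhang et al. contains a term of order at least $\sqrt{d/n}$, which does not decrease with $m$. The metalearning theorem of Aliakbarpour et al. (2024) applies to OSL when a tuple of models is regarded as a representation. It gives learnability with $n=R$ and error exponent $1/R$, which is the endpoint $K=n=R$ of our upper bound. Theorems 1 and 3 prove this endpoint optimal against all learners and solve the problem for every other $K$ and $n$.

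### 3.3 FEW DOMAINS

So far, many domains may share a target, as when many users share a preference. Now suppose that there are at most $N$ domains, each with its own target and input distribution. Let $s_{\rm dom}(N,K)$ be the least $n$ for which these environments are learnable with $K$ models, for every $\mathcal H$ of finite dimension.

**Theorem 4** (Few domains). *For all $K\ge N\ge2$,*

$$s_{\rm dom}(N,K)\asymp1+\frac{\log N}{\log(2\log K/\log N)}.\tag{4}$$

*In addition:*

(a) $\lfloor\log N\rfloor+1\le s_{\rm dom}(N,N)\le2(\lfloor\log N\rfloor+1)$.

(b) *For $n=2$, it suffices to have $K=2^{N-1}$ models. This many are necessary when $N$ is a power of two.*

(c) $s_{\rm dom}(3,3)=2$.

*The upper bounds are attained with $d\cdot\mathrm{poly}(1/\epsilon)\log(2/\delta)$ episodes, where the polynomial depends on $N$ and $K$.*

**Remark 1.** Identifying a mixture of $N$ arbitrary distributions requires groups of $2N-1$ examples (Vandermeulen & Scott, 2019). By Theorem 4, labels can be learned from exponentially shorter episodes, even when the domains themselves cannot be identified.

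## 4 EXAMPLES

**Episodes of size two.** Table 1 compares the two settings. The regression experiment of Zhang et al. has $N=K=3$ and $n=2$, so it lies exactly at the threshold in Theorem 4(c). If its three targets were shared by arbitrarily many domains, a fourth model would be needed in the worst case. The majority vote of three fitted models supplies it.

Table 1: The number of models needed when $n=2$.

| $R$ or $N$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $R$ targets | 2 | 4 | 12 | 81 | 2,646 | 1,422,564 |
| $N$ domains | 2 | 3 | 8 | $\le16$ | $\le32$ | $\le64$ |

**Error below the threshold.** At both ends of the trade-off, the unavoidable error is at least inverse polynomial.

**Proposition 2** (Error floors). *Let $\mathcal H$ be binary and $R\ge2$. The following hold for all $m$.*

(a) *If $K=R$, $n<R$ and $d>\binom{R+1}2$, then $\mathcal E_m\ge1/(30R^5)$.*

(b) *Let $L=\lfloor2^{(R-1)/(n2^n)-1}\rfloor$. If $K\le\frac12e^{L/8}$ and $d>L$, then $\mathcal E_m\ge1/(480n^2)$.*

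For fixed $n$, doubly exponentially many models are therefore needed even at constant accuracy.

## 5 RELATED WORK

The closest learning result is that of Aliakbarpour et al. (2024). Like theirs, our upper bound converts population error into the probability of seeing an unfit episode. Crammer & Mansour (2012) and Deng & Qiao (2024) study tasks served by a few shared classifiers, with enough examples per task to choose among them. Kong et al. (2020) study mixed linear regression from small batches under distributional assumptions.

The numbers $\lambda(R)$ occur in the work of Hoşten & Morris (1999) on order dimension. Janzer (2020) used them to determine the orientation covering number of a graph. The edge encoding in our Lemma 3 extends his argument, which supplies the combinatorial core of the case $n=2$. Our use of a correlation inequality in Lemma 7 follows an idea of Kleitman (1966), applied to Kneser-type colorings by Balogh et al. (2016).

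Moment matching is a standard source of statistical lower bounds, including those of Vandermeulen & Scott (2019). Lemma 9 adapts the rank induction of Ben-Eliezer et al. (2012) from subsets of the Boolean cube to distributions with conflicting supports. We combine it with the squaring argument behind Rao's (1947) bound for orthogonal arrays.

## 6 DISCUSSION

The learnability of open-ended data is governed by a finite problem about intersecting families. The same problem specifies how to repair a set of fitted models and how fast the repaired models converge.

**Limitations and future work.** Our results concern realizable data and make no claim of computational efficiency. Spaces of dimension below $d_0$ may have smaller thresholds. A logarithmic factor remains in (3), and a factor of two remains in Theorem 4(a). We have not determined the optimal convergence rate with few domains.

## A PROOFS OF THEORETICAL RESULTS

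### A.1 PROOF OF THEOREM 1

We begin with two lemmas for the upper bound. Let $\phi_C(P)$ be the probability that no model of $C$ fits an episode from $P$.

**Lemma 1.** *Let $m\ge d$, and let $\eta$ be as in (2). With probability at least $1-\delta$, every $C$ that is feasible in the first phase has $\mathbb E_Q\phi_C(P)\le\eta$.*

*Proof.* Consider a class of events with growth function $\Pi$. If $m\eta\ge8$, the probability that $m$ independent points miss some event of probability greater than $\eta$ is at most $2\Pi(2m)2^{-\eta m/2}$ (Blumer et al., 1989).

Apply this to the events "no model of $C$ fits the episode". On $2m$ episodes, these events are determined by the errors of $R$ functions on $2mn$ examples. Sauer's lemma gives $\Pi(2m)\le(2emn/d)^{Rd}$, and the claim follows. □

**Lemma 2** (Voting). *For the rules of Section 2.4, every $C$ and every $P$,*

$$\min_k\operatorname{err}_P(\mathcal G_k[C])\le2^s\phi_C(P)+2^{R+2}s\,\phi_C(P)^{1/s}/n.$$

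*Proof.* Let $\epsilon$ be the left side, and assume $\epsilon>0$. Let $\mathcal F$ consist of the patterns with probability at least $\theta=\epsilon/2^R$ under $P$. The other patterns have total probability less than $\epsilon$. A rule containing $\mathcal F$ would therefore have error less than $\epsilon$. So no $\mathcal G_k$ contains $\mathcal F$, and there are $S_1,\dots,S_s\in\mathcal F$ with empty intersection.

Take $s$ disjoint blocks of $b=\lfloor n/s\rfloor\ge n/(2s)$ positions in the episode. If block $j$ contains the pattern $S_j$ for every $j$, no model fits the episode. Hence

$$\phi_C(P)\ge\big(1-(1-\theta)^b\big)^s\ge\big(\tfrac12\min\{1,b\theta\}\big)^s.$$

If $b\theta\ge1$, then $\epsilon\le1\le2^s\phi_C(P)$. Otherwise $\epsilon\le2^{R+1}\phi_C(P)^{1/s}/b$. □

For the lower bound, let $X_0$ be a finite input set. Let $(F_v)_{v\in V}$ be finitely many nonempty sets of binary labeled examples on $X_0$. Call this system *$n$-ambiguous* if for every $v$ there is an $R$-tuple $C_v$ of binary functions on $X_0$ such that

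- some function in $C_v$ fits $F_v$, and
- for every $u\in V$, each set of at most $n$ examples of $F_u$ is fit by some function in $C_v$.

**Lemma 3** (Ambiguity). *If $K<\kappa(R,n)$, there is an $n$-ambiguous system for which any $K$ functions leave some $F_v$ unfit.*

*Proof.* If $n=1$, choose $X_0$ with $2^{|X_0|}>K$. Let the $F_v$ be all its labelings, and let $C_v$ contain the labeling $v$ and its complement.

Now let $n\ge2$ and $\kappa=\kappa(R,n)$. Define a graph $U$ whose vertices are the maximal $n$-wise intersecting families on $[R]$. Two families are adjacent if a member of one is disjoint from a member of the other. A set of vertices is independent exactly when its union is a voting rule. Hence $U$ has chromatic number $\kappa$.

The family $\mathcal D_1$ is a vertex. Every other vertex has a member disjoint from $\{1\}$, so it is adjacent to $\mathcal D_1$. Thus $U^-=U-\mathcal D_1$ has chromatic number $\kappa-1\ge1$.

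Let $G$ be the Mycielskian of $U^-$. It consists of $U^-$, a copy $u'$ of each vertex $u$ joined to the neighbors of $u$ in $U^-$, and a vertex $w$ joined to all the copies. This construction raises the chromatic number by one (Mycielski, 1955), so $G$ has chromatic number $\kappa$.

For every vertex $v$ of $G$, there is a homomorphism $\varphi_v:G\to U$ with $\varphi_v(v)=\mathcal D_1$:

- If $v$ is a copy, send all copies to $\mathcal D_1$, fix $U^-$, and send $w$ to any vertex of $U^-$.
- Otherwise, send the independent set $\{v,w\}$ to $\mathcal D_1$, and send each remaining $u$ or $u'$ to $u$.

Delete the isolated vertices of $G$. Let $V$ and $X_0$ be its vertex and edge sets. For each edge $x=ab$, assign opposite labels $y_{x,a},y_{x,b}$, and put $F_a=\{(x,y_{x,a}):x\ni a\}$. No function fits the sets of two adjacent vertices. Fitting all the sets therefore requires at least $\kappa$ functions.

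It remains to construct $C_v$. For each edge $x=ab$, choose disjoint sets $S_{x,a}\in\varphi_v(a)$ and $S_{x,b}\in\varphi_v(b)$. Set $c_i(x)=y_{x,a}$ for $i\in S_{x,a}$ and $c_i(x)=y_{x,b}$ for $i\in S_{x,b}$, and choose the other values arbitrarily. For a fixed $a$, any $n$ of the sets $S_{x,a}$ share an index $i$, and $c_i$ fits the corresponding examples. Every $S_{x,v}$ contains $1$, so $c_1$ fits $F_v$. □

The next lemma turns ambiguity into exact equality of episode distributions. Add a new input $x_0$, put $z_0=(x_0,0)$, and extend every function of every $C_v$ by $c(x_0)=0$.

**Lemma 4** (Hiding). *Let $(F_v)$ be $n$-ambiguous. Let $P_v$ be uniform on $F_v$, and let $B=\sum_z\max_vP_v(z)$. There are environments $Q_v$, all with the same episode distribution, such that every domain of $Q_v$ is labeled by a function in $C_v$ and, for every $H$,*

$$er_{Q_v}(H)\ge\frac1{30n^2B}\min_{h\in H}\operatorname{err}_{P_v}(h).$$

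*Proof.* Let $\delta_z$ denote a point mass. Put $\rho=1/(4en^2B)$ and $\tilde P_v=(1-\rho)\delta_{z_0}+\rho P_v$. We first express $\tilde P_v^{\otimes n}$ as a signed mixture of episode distributions of domains with small support.

Markov's polynomial inequality states that $\|q'\|_\infty\le2n^2\|q\|_\infty$ on $[0,1]$ when $\deg q\le n$. On these polynomials, the functional extracting the coefficient of $t^k$ therefore has norm at most $(2n^2)^k/k!$. The dual unit ball is the convex hull of the point evaluations and their negatives. So this functional is integration against a finitely supported signed measure $\tau_k$ on $[0,1]$ with total variation norm $\|\tau_k\|\le(2n^2)^k/k!$.

For signed measures $u$, write

$$(\delta_{z_0}+tu)^{\otimes n}=\sum_{k=0}^nt^kA_k(u,\dots,u),$$

where $A_k$ is symmetric and $k$-linear. Let $u_z=\delta_z-\delta_{z_0}$. For $\mathbf z=(z_1,\dots,z_k)$ with $1\le k\le n$ and for $I\subseteq[k]$, let $u_I=k^{-1}\sum_{i\in I}u_{z_i}$. Polarization gives

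$$A_k(u_{z_1},\dots,u_{z_k})=\frac{k^k}{k!}\sum_{I\subseteq[k]}(-1)^{k-|I|}\int(\delta_{z_0}+tu_I)^{\otimes n}\,d\tau_k(t).$$

Each $\delta_{z_0}+tu_I$ is a probability distribution on $\{z_0,z_1,\dots,z_k\}$. Thus the right side equals $\int P^{\otimes n}d\sigma_{\mathbf z}(P)$, where $\sigma_{\mathbf z}$ is a finitely supported signed measure on such distributions and $\|\sigma_{\mathbf z}\|\le(4en^2)^k/k!$. For $k=0$, let $\sigma_{\mathbf z}$ be the unit mass on the domain $\delta_{z_0}$. Define

$$\sigma_v=\sum_{k=0}^n\rho^k\sum_{\mathbf z}P_v^{\otimes k}(\mathbf z)\,\sigma_{\mathbf z},\qquad\Lambda=\sum_{k=0}^n\rho^k\sum_{\mathbf z}\max_{v'}P_{v'}^{\otimes k}(\mathbf z)\,|\sigma_{\mathbf z}|.$$

Multilinearity gives $\int P^{\otimes n}d\sigma_v=\tilde P_v^{\otimes n}$. In particular, $\sigma_v$ has total mass one. Also $\Lambda\ge|\sigma_v|$ and

$$\|\Lambda\|\le\sum_k(4en^2\rho B)^k/k!\le e.$$

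It follows that

$$Q_v=\frac{\Lambda-\sigma_v+\delta_{\tilde P_v}}{\|\Lambda\|}$$

is a finitely supported probability measure. Its episode distribution is $\|\Lambda\|^{-1}\int P^{\otimes n}d\Lambda$, which does not depend on $v$.

Each domain of $Q_v$ is either $\tilde P_v$ or is supported on $z_0$ and at most $n$ examples from a single $F_{v'}$. In both cases a function in $C_v$ labels it. Finally, $\tilde P_v$ has weight at least $1/e$, its errors satisfy $\operatorname{err}_{\tilde P_v}\ge\rho\operatorname{err}_{P_v}$, and $4e^2<30$. □

*Proof of Theorem 1.* If $K\ge\kappa(R,n)$, then $K\ge R$ and $n\ge s(R,K)$. Lemmas 1 and 2 and Jensen's inequality give (2), which proves (a).

For (b), Lemmas 3 and 4 give environments with a common episode distribution and a constant $\gamma>0$ such that

$$\frac1{|V|}\sum_{v\in V}er_{Q_v}(H)\ge\gamma\quad\text{whenever }|H|\le K.\tag{5}$$

Identify $X_0\cup\{x_0\}$ with a set shattered by $\mathcal H$. Each $Q_v$ then has target rank at most $R$. The learner's output has the same distribution under every $Q_v$, so (5) gives $\mathcal E_m\ge\gamma$. □

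### A.2 PROOF OF THEOREM 2

We prove two upper bounds and two lower bounds on $\kappa$. Throughout, $n\ge2$.

**Lemma 5.** $\log\kappa(R,n)\le R+1+2^{4R/2^n}$.

*Proof.* Let $\mathcal F$ be $n$-wise intersecting, and start with $T=[R]$. Whenever some $S\in\mathcal F$ has $|S\cap T|\le|T|/2$, replace $T$ by $S\cap T$. Perform at most $n-2$ such steps.

If the process stops earlier, then $\mathcal F\subseteq\mathrm{Maj}(T)$. Otherwise $|T|\le4R/2^n$, and $\mathcal A=\{S\cap T:S\in\mathcal F\}$ is intersecting. In that case $\mathcal F$ lies in the rule $\{S:S\cap T\in\mathcal A\}$. There are at most $2^R(1+2^{2^{4R/2^n}})$ rules of these two kinds. □

**Lemma 6.** *If $t\ge1$ and $n\ge2R/t+3\log2R$, then $\kappa(R,n)\le R\,2^{13t}$.*

*Proof.* For integers $1\le i\le\log2R$, put $r_i=R/2^i$ and $j_i=\lfloor\min\{t/i,r_i/2\}\rfloor$. A nonempty set $T$ has *level* $i$ if $r_i<|T|\le2r_i$.

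Let $\mathcal F$ be $n$-wise intersecting, and start with $T=[R]$. If $T$ has level $i$ and some $S\in\mathcal F$ misses more than $j_i$ elements of $T$, replace $T$ by $S\cap T$ and repeat. The number of steps begun at level $i$ is at most

$$1+r_i/(j_i+1)\le3+ir_i/t.$$

Since $\sum_iir_i\le2R$, there are at most $n$ steps in total. So the process ends with a nonempty $T$, of some level $i$. We then have $\mathcal F\subseteq\mathrm{Maj}(J)$ for every $J\subseteq T$ of size $q=2j_i+1$.

The $R$ singletons provide such a $J$ for all levels with $j_i=0$. Suppose $j_i\ge1$, and put $r=\lfloor r_i\rfloor+1$. Then $q\le r\le|T|\le 2r_i$ and $q\le3t/i$. A uniformly random $q$-set lies in a given $r$-set with probability

$$\binom rq\Big/\binom Rq\ge\Big(\frac r{eR}\Big)^q\ge2^{-3iq}\ge2^{-9t}.$$

The number of $r$-sets is at most $(eR/r)^r<e^{4ir_i}$. By a union bound, some collection of $\lceil4ir_i2^{9t}\rceil\le5ir_i2^{9t}$ sets of size $q$ has a member inside every $r$-set. Summing over levels gives $\kappa(R,n)\le R+10R\,2^{9t}\le R\,2^{13t}$. □

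**Lemma 7.** $\kappa(R,n)\ge\frac R{72}\,2^{R/(3n)}$.

*Proof.* Let $\mu$ be the law of a random subset that contains each element independently with probability $1/3$. We use the following known bound (see Frankl & Tokushige, 2018) and include a proof. If $\mathcal A,\mathcal B$ are upward closed and $|A\cap B|\ge t$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then

$$\mu(\mathcal A)\mu(\mathcal B)\le4^{-t}.\tag{6}$$

We induct on the ground set. The claim is immediate if $t\le0$ or the ground set is empty. Let $a_0\le a_1$ and $b_0\le b_1$ be the measures of the two families conditioned on the absence and presence of the last element. We may assume $a_1b_1>0$. By induction, $a_0b_1,a_1b_0\le4^{-t}$ and $a_1b_1\le4^{1-t}$. So $x=\max\{a_0/a_1,b_0/b_1,1/4\}$ satisfies $xa_1b_1\le4^{-t}$. Since $(2x+1)^2\le9x$ on $[1/4,1]$,

$$\mu(\mathcal A)\mu(\mathcal B)\le a_1b_1(2x+1)^2/9\le4^{-t}.$$

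This proves (6).

Now let $j=\lfloor R/(6n)\rfloor$ and $\mathcal F_T=\{S:|T\setminus S|\le j\}$. This family is $n$-wise intersecting whenever $|T|>R/6$. Given optimal rules $\mathcal G_1,\dots,\mathcal G_\kappa$, the families $\mathcal I_k=\{T:\mathcal F_T\subseteq\mathcal G_k\}$ are upward closed and cover all such $T$.

Any $T,T'\in\mathcal I_k$ satisfy $|T\cap T'|\ge2j+1$. Otherwise, split $T\cap T'$ into sets $A,A'$ of size at most $j$. Then $T\setminus A$ and $T'\setminus A'$ are disjoint members of $\mathcal G_k$, which is impossible. By (6), $\mu(\mathcal I_k)\le2^{-2j-1}$.

Harris's inequality says that decreasing events are positively correlated under a product measure. Together with Hoeffding's inequality, it gives

$$\exp(-\kappa4^{-j})\le(1-2^{-2j-1})^\kappa\le\mu\Big(T\notin\bigcup_k\mathcal I_k\Big)\le\mu(|T|\le R/6)\le e^{-R/18}.$$

Hence $\kappa\ge4^jR/18$, which implies the lemma. □

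**Lemma 8.** *Let $L=\lfloor2^{R/(n2^n)-1}\rfloor$. There are $R$ binary functions on $[L]$ that realize every labeling of every set of at most $n$ inputs. Consequently, $\kappa(R,n)\ge2^L$.*

*Proof.* We use the standard random construction of a covering array, which also works for $n=1$. The case $L=0$ is trivial. Otherwise there are at most $(2L)^n\le2^{R/2^n}$ labelings to realize. Uniformly random functions miss each one with probability at most $e^{-R/2^n}$, so a suitable tuple $C$ exists.

The $2^L$ families $\{S_C(x,v_x):x\in[L]\}$, for $v\in\{0,1\}^L$, are $n$-wise intersecting. Any two of them have disjoint members, so they require different rules. □

*Proof of Theorem 2.* Put $\ell=\log\log2K\ge1$. Let $a$ and $b$ be the two terms in (1), and let $s=s(R,K)$.

*Lower bound.* Lemma 7 gives $R/(3s)\le\log(72K/R)\le7\log(2K/R)$, so $a\le21s$. Lemma 8 gives $R/(s2^s)\le\ell+1\le2\ell$. Hence $R/\ell\le4^s$, and $b\le3s$.

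*Upper bound.* If $\log(2K/R)<14$, then $s\le R\le14a$. Otherwise, Lemma 6 with $t=\log(K/R)/13$ gives $s=O(a+\log R)$. This is $O(a+b)$ if $\ell\le\sqrt R$ or $R\le49$.

In the remaining case, $\ell>\sqrt R>7$. Take $n=\lceil b\rceil+3$. Then $4R/2^n\le\ell/2$, and Lemma 5 gives

$$\log\kappa(R,n)\le\ell^2+1+2^{\ell/2}\le2^\ell-1=\log K.$$

So $s\le n=O(b)$.

*Endpoints.* The family of all $(R-1)$-subsets is $(R-1)$-wise intersecting and cannot share a rule with any $\mathcal D_i$. Thus $\kappa(R,R-1)>R$ and $s(R,R)=R$. Every intersecting family extends to a maximal one, and a maximal one lies in no rule but itself. Thus $\kappa(R,2)=\lambda(R)$. □

### A.3 PROOF OF THEOREM 3

*Upper bound.* We proved (2) in Appendix A.1. A tuple that is feasible for the episodes is also feasible for their first $n'=\min\{n,s\lceil m/d\rceil\}$ examples. So (2) holds with $n'$ in place of $n$. Taking $\delta=d/m$ gives $\eta=O_R\big((d/m)\log(2m/d)\big)$. If $n'<n$, then $\eta^{1/s}/n'=O_R(d/m)$. The failure event contributes at most $d/m$ to the expected error. This proves the upper bound in (3).

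*Lower bound.* Since $K<\kappa(R,s-1)$, Appendix A.1 provides environments $Q_v$ on a finite input set $X_1$ that satisfy (5). Each is labeled by $R$ binary functions, and all have the same distribution of episodes of size at most $s-1$.

Suppose $d\ge|X_1|+1$, and put $J=\lfloor(d-1)/|X_1|\rfloor\ge d/(4|X_1|)$. Inside a shattered set, take $J$ disjoint copies of $X_1$ and one further input $x_*$. Let $z_*=(x_*,0)$.

Draw $v_1,\dots,v_J$ independently and uniformly from $V$. For parameters $\alpha\le1$ and $\beta\le1/J$, define an environment as follows. For each $j$, with probability $\beta$, draw $P\sim Q_{v_j}$ on copy $j$ and use the domain $(1-\alpha)\delta_{z_*}+\alpha P$. With the remaining probability, use $\delta_{z_*}$. Joining the $i$-th target functions across the copies shows that the target rank is at most $R$.

Let $E_j$ be the event that every training episode has fewer than $s$ examples from copy $j$. Then

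$$\Pr(E_j^c)\le m\beta\min\{1,(n\alpha)^s\}.$$

The positions occupied by examples from copy $j$ are independent of $v_j$. Given at most $s-1$ such positions in an episode, so are the examples in them. Hence the distribution of the data restricted to $E_j$ does not depend on $v_j$. If $\Pr(E_j)\ge1/2$ for all $j$, applying (5) on each copy shows that every learner has expected error at least $J\beta\alpha\gamma/2$.

Both of the choices

$$(\alpha,\beta)=\Big(1,\frac1{2m}\Big),\qquad(\alpha,\beta)=\Big(\frac1n\Big(\frac J{2m}\Big)^{1/s},\frac1J\Big)$$

are admissible because $J\le m$, and both give $\Pr(E_j)\ge1/2$. They yield the two terms of the lower bound in (3). □

### A.4 PROOF OF THEOREM 4

We work with distributions $p$ on patterns, that is, on subsets of $[N]$. Let $V$ be a finite nonempty set of such distributions, each with intersecting support. Let $\chi(V)$ be the least number of voting rules such that every support lies in one of them. Let $D_k(V)$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $k$ in the coordinates $p(S)$.

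**Lemma 9** (Conflict forces dimension). *We have $D_k(V)\ge g_k(\chi(V))$ for each of the choices*

$$g_k(x)=\min\{x,2^k\},\qquad g_k(x)=\sum_{j=0}^k\frac{(\ln x)^j}{j!}.$$

*We also have $D_1(V)\ge1+\lceil\log\chi(V)\rceil$.*

*Proof.* For the last claim, use $g_0=1$ and $g_1(x)=1+\lceil\log x\rceil$, with $k\le1$. In all three cases, $g_k$ is nondecreasing, $g_0=1$, $g_k(1)=1$, and

$$g_k(a+b)\le g_k(a)+g_{k-1}(b)\qquad(a\ge b\ge1,\ k\ge1).\tag{7}$$

For the first choice, check the cases $b\ge2^{k-1}$ and $b<2^{k-1}$. For the second, $g_k'(x)=g_{k-1}(x)/x$ is the probability that a Poisson variable of mean $\ln x$ is less than $k$. It is therefore nonincreasing, and $g_k(a+b)-g_k(a)\le bg_k'(b)=g_{k-1}(b)$. For the third, use $a+b\le2a$.

We induct on $|V|$. Constant polynomials handle the cases $k=0$ and $\chi(V)=1$. Otherwise there are disjoint patterns $S,S'$ for which $V_S=\{p\in V:p(S)>0\}$ and $V_{S'}$ are nonempty. These two sets are disjoint, because each support is intersecting. By symmetry, assume

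$$\chi(V_S)\le\chi(V_{S'})\le\chi(V\setminus V_S).$$

Restrict the polynomial functions of degree at most $k$ from $V$ to $V\setminus V_S$. The image has dimension $D_k(V\setminus V_S)$. The kernel contains the functions $p\mapsto p(S)q(p)$ with $\deg q\le k-1$, which form a space of dimension $D_{k-1}(V_S)$. Hence

$$D_k(V)\ge D_k(V\setminus V_S)+D_{k-1}(V_S).$$

The induction hypothesis, (7), and $\chi(V)\le\chi(V\setminus V_S)+\chi(V_S)$ complete the proof. □

A *world* $W=(w_i,p_i)_{i\le N}$ consists of a probability vector $w$ and $N$ distributions on patterns. Define

$$M(W)=\sum_iw_ip_i^{\otimes n},\qquad\psi(W)=\sum_iw_i\sum_{S\cap S'=\emptyset}p_i(S)p_i(S').$$

If $\psi(W)=0$, all components of positive weight have intersecting support. Consider the following condition.

$(*)$ *For any finitely many worlds with $\psi=0$ and a common value of $M$, the set $V$ of all their components of positive weight has $\chi(V)\le K$.*

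**Lemma 10** (Reduction to patterns). *If $n\ge2$ and $(*)$ holds, then environments with at most $N$ domains are learnable from $d\cdot\mathrm{poly}(1/\epsilon)\log(2/\delta)$ episodes.*

*Proof.* Constants in this proof depend on $N,K,n$. For a $K$-tuple $\mathbf G$ of voting rules, put

$$L(\mathbf G,W)=\sum_iw_i\min_k\big(1-p_i(\mathcal G_k)\big).$$

There are finitely many $\mathbf G$. Consider the compact set of tuples $(W_{\mathbf G})$ with one world for each $\mathbf G$. On it define

$$f=\min_{\mathbf G}L(\mathbf G,W_{\mathbf G}),\qquad g=\max_{\mathbf G}\psi(W_{\mathbf G})+\max_{\mathbf G,\mathbf G'}\|M(W_{\mathbf G})-M(W_{\mathbf G'})\|_\infty.$$

By $(*)$, $g=0$ implies $f=0$. For nonnegative continuous semialgebraic functions with this property on a compact semialgebraic set, Łojasiewicz's inequality gives $f^r\le Ag$ for some constants $r,A>0$ (Bochnak et al., 1998, Corollary 2.6.7). Take $\xi=\min\{1/2,\epsilon^r/(3A)\}$.

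The learner first finds $C\in\mathcal H^N$ that is feasible for an initial sample. The map $S_C$ sends the true environment to a world $W^*$. An episode whose first two patterns are disjoint is fit by no model. By Lemma 1, a sample of the stated size therefore ensures $\psi(W^*)\le\xi$ with probability at least $1-\delta/2$.

Next, the learner computes the empirical distribution $\hat M$ of the pattern sequences of $O(\xi^{-2}\log(2/\delta))$ fresh episodes. By Hoeffding's inequality, $\|\hat M-M(W^*)\|_\infty\le\xi$ with probability at least $1-\delta/2$. On these two events, $W^*$ belongs to the compact set

$$\mathcal U=\{W:\psi(W)\le\xi,\ \|M(W)-\hat M\|_\infty\le\xi\}.$$

The learner chooses $\hat{\mathbf G}$ minimizing $\max_{W\in\mathcal U}L(\mathbf G,W)$ and outputs the corresponding votes of $C$. For each $\mathbf G$, let $W_{\mathbf G}$ attain this maximum. The resulting tuple has $g\le3\xi$, and hence

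$$er_Q(H)\le L(\hat{\mathbf G},W^*)\le f\le\epsilon.\qquad\square$$

*Proof of the upper bounds.* Let $n=2k$, and consider worlds as in $(*)$. For a polynomial $q$ of degree at most $k$, the quantity $\sum_iw_iq(p_i)^2$ is determined by $M$. So if $q$ vanishes on the positive-weight components of one world, it vanishes on all of $V$. It follows that $D_k(V)\le N$. By Lemma 9, $(*)$ holds whenever $g_k(K+1)>N$ for one of the three choices.

The first choice, with $k=\lfloor\log N\rfloor+1$, proves the upper bound in (a). The third proves the sufficiency in (b).

For (4), put $\ell=\log N$ and $u=\log K/\log N$. If $u\le16$, use (a). Otherwise take $k=\lfloor2\ell/\log u\rfloor+1\le3\ell/2$. Then $(\ln K)/k\ge\sqrt u$, and the second choice gives

$$g_k(K+1)\ge\big((\ln K)/k\big)^k\ge u^{k/2}>N.$$

For (c), let $n=2$. Let $p_i$, $i\in I\subseteq[3]$, be the positive-weight components of one world, and put $T(S)=\{i\in I:p_i(S)>0\}$. The family $\mathcal B=\{S:|T(S)|\ge2\}$ is a voting rule, because any two of its members lie in the support of a common $p_i$.

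Let $p\in V$. If $S,S'\in\operatorname{supp}p$, then $M(S,S')>0$, so $T(S)\cap T(S')\ne\emptyset$. Hence $\operatorname{supp}p$ lies in $\mathcal B$ or in some $\operatorname{supp}p_i$. This gives $\chi(V)\le3$ if $|I|\le2$ or if some $\operatorname{supp}p_i$ lies in $\mathcal B$.

Otherwise each $i\in[3]$ has a pattern $S_i$ with $T(S_i)=\{i\}$. Linear forms vanishing on $p_1,p_2,p_3$ vanish on $V$, so $p$ is a linear combination of these three. If $p$ were supported in $\mathcal B$, it would vanish at every $S_i$, and all three coefficients would be zero. So $\mathcal B$ is not needed, and again $\chi(V)\le3$. □

*Proof of the lower bounds.* Let $r=\lfloor\log N\rfloor$. Suppose that $2^L>K$ and that there are vectors $b_1,\dots,b_L\in\mathbb F_2^r$, any $n$ or fewer of which are linearly independent. Let $\mathcal H$ consist of all binary functions on $[L]$.

For $v\in\mathbb F_2^L$, consider the environment with uniform inputs and target $x\mapsto v_x+\langle a,b_x\rangle$, where $a$ is uniform in $\mathbb F_2^r$. It has at most $N$ domains. The labels of any $n$ or fewer distinct inputs are uniform, so the episode distribution does not depend on $v$. For uniform $v$, the target of a test domain is uniform and independent of the learner's output. The expected error is thus at least $(1-K2^{-L})/L>0$ for every $m$. Therefore $s_{\rm dom}(N,K)>n$.

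It remains to choose the vectors.

- For $n=1$, repeat one nonzero vector. This gives $s_{\rm dom}\ge2$ and completes (c).
- For (a), take a basis and its sum, with $L=r+1$ and $n=r$.
- For (b), take all nonzero vectors, with $L=N-1$ and $n=2$.

For (4), let $L=\lfloor\log K\rfloor+1\le2u\ell$, $\nu=\ell/(20\log2u)$ and $n=\lfloor\nu\rfloor$. We may assume $n\ge1$. Since $\nu\le L$,

$$\log\sum_{j\le n}\binom Lj\le\nu\log\frac{eL}\nu\le\nu(6+2\log2u)\le\frac{2\ell}5<r.$$

So, as in the Gilbert–Varshamov construction, each vector can be chosen to differ from all sums of fewer than $n$ earlier ones. Hence $s_{\rm dom}(N,K)>\nu$. □

### A.5 PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* For $n\ge R$, use the rules $\mathcal D_1,\dots,\mathcal D_R$. Fit-and-Vote then returns the fitted models themselves.

For the negative result, let $\mathcal X=(\mathbb N\times[R])\cup\{x_0\}$. For $i<R$, let $c_i$ be the indicator of the column $\mathbb N\times\{i\}$. For $v\in\mathbb N$, let $c^v$ be the indicator of $(\mathbb N\setminus\{v\})\times\{R\}$. These functions form $\mathcal H$. A shattered set with at least two points must lie in the last column. Any two points there are shattered, and no three are, so $d=2$.

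For $v\in[K+1]$, let $F_v=\{((v,i),0):i\in[R]\}$ and $C_v=(c_1,\dots,c_{R-1},c^v)$. A subset of $F_u$ with fewer than $R$ examples omits some column $i$. It is fit by $c_i$ if $i<R$, and by $c^v$ if $i=R$. Also $c^v$ fits $F_v$, so the system is $n$-ambiguous for $n<R$.

The only member of $\mathcal H$ that fits $F_v$ is $c^v$. Hence $K$ members of $\mathcal H$ leave some $F_v$ unfit. Lemma 4 then gives a positive lower bound on the error of every proper learner, independent of $m$. □

*Proof of Proposition 2.* (a) Apply the edge encoding of Lemma 3 to the complete graph on $R+1$ vertices. Given $v$, choose a vertex $w\ne v$. For each of the $R$ vertices $i\ne w$, choose a function that fits $F_i$ and all of $F_w$ except the example on the edge $iw$. These functions show that the system is $n$-ambiguous for $n<R$.

Here $B=R+1$. Any $R$ functions leave some $F_v$ unfit, so the average over $v$ of $\min_h\operatorname{err}_{P_v}(h)$ is at least $1/(R(R+1))$. Lemma 4 gives

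$$\mathcal E_m\ge\frac1{30n^2R(R+1)^2}\ge\frac1{30R^5}.$$

(b) Let the $F_v$ be all labelings of $[L]$. Let $C_v$ consist of $v$ and the $R-1$ functions obtained from Lemma 8 with $R-1$ in place of $R$. The system is $n$-ambiguous, and $B=2$.

By Hoeffding's inequality, a uniform labeling is within Hamming distance $L/4$ of one of $K$ fixed functions with probability at most $Ke^{-L/8}\le1/2$. So the average over $v$ of $\min_h\operatorname{err}_{P_v}(h)$ is at least $1/8$. Lemma 4 gives $\mathcal E_m\ge1/(480n^2)$. □
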